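# Superlinear convergence of a penalty method on degenerate and infeasible analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an optimization problem has no feasible points, one would like to minimize the objective function among the least infeasible points, and to do so quickly. Superlinear convergence is usually obtained from regularity conditions at the solution. We prove that analyticity of the data can replace these conditions. We consider problems with real analytic functions whose non-relaxable constraints define a bounded box, or a bounded spectrahedron, with a strictly feasible point. We define a deterministic penalty method that, in exact arithmetic and after finitely many restarts, performs one extrapolation and one Newton step per iteration and converges with R-order greater than one. Thus $O(\log\log(1/\varepsilon))$ evaluations give a point within $\varepsilon$ of the limit, with constants that depend on the problem. We do not assume feasibility, qualification of the relaxable constraints, strict complementarity, second-order conditions, or isolated solutions. The limit is stationary for the infeasibility and satisfies a sequential optimality condition for the objective. If the problem is convex, the limit minimizes the objective subject to minimal infeasibility. For convex $C^\infty$ problems in two variables, in contrast, no deterministic algorithm based on derivative evaluations can guarantee any rate.

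**Key words:** Nonlinear Programming, infeasible problems, penalty methods, superlinear convergence, degeneracy, extrapolation.

## 1 Introduction

Constraints that come from measurements or from imperfect models may be incompatible. A sensible goal is then to minimize the objective function over the points whose infeasibility is smallest. Birgin, Martínez, and Prudente [6] proved that the limit points of an Augmented Lagrangian method achieve this goal if the subproblems are solved globally and large multipliers are reset to zero. For subproblems solved locally, they obtained sequential optimality conditions.

These results give no rate, and on infeasible problems the method eventually becomes the quadratic penalty method. For example, if we minimize $x$ subject to $x^4+1=0$, the solution of the subproblem with penalty parameter $\rho$ behaves like $-(4\rho)^{-1/3}$. Multiplying $\rho$ by a constant at each iteration gives only linear convergence. Increasing $\rho$ faster transfers the work to the subproblems, so a meaningful rate must count all the function evaluations.

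Fast convergence to infeasible points was established in [7, 8] under second-order sufficient conditions for the infeasibility measure; see also [4]. Such conditions isolate the limit among the stationary points of the infeasibility, so the objective function has nothing to choose from. Methods that do select among least infeasible points have been analyzed for convex quadratic problems, with linear convergence [10], and for general convex problems, with estimates in terms of outer iterations [3, 12]. In the nonconvex case, complexity bounds polynomial in $1/\varepsilon$ are known for stationarity [9].

Even for feasible problems, superlinear convergence theory relies on regularity. Stabilized SQP methods dispense with constraint qualifications, but use second-order sufficiency or related conditions [15, 25]. The classical superlinear results for Semidefinite Programming use strict complementarity [21].

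We will show that none of these conditions is needed if the data are analytic. Assume that the non-relaxable set is a bounded box, or a bounded spectrahedron, with a strictly feasible point. Then, in exact arithmetic, a single algorithm that uses only first and second derivatives converges with R-order greater than one on every such problem, feasible or not. After finitely many restarts, it solves one linear system per iteration. The order depends on the problem and may be very close to one. As far as we know, this conclusion is new even for feasible problems, including semidefinite programs with a trace bound and without strict complementarity.

Several ingredients have a long history. Extrapolation along penalty trajectories goes back to Fiacco and McCormick [16]. One Newton step per value of the parameter is known to suffice for regular problems [17]. Fractional powers of the parameter were used for degenerate linear complementarity problems in [24], and for restoring analyticity of the semidefinite central path in [5]. The closest idea is the power series endgame of Morgan, Sommese, and Wampler [22], which estimates a singular endpoint of a homotopy path by interpolating in a root of the parameter. Deflation [20] also restores fast convergence at isolated singular roots of polynomial systems, using additional derivatives and rank decisions.

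Our contribution is a schedule of penalty parameters under which extrapolation and one Newton step remain on a single trajectory while the parameters grow superlinearly. A restart rule removes the need to know anything about the singularity.

The algorithm is defined in Section 2. In Section 3 we prove the convergence theorem and show that it fails for $C^\infty$ data. In Section 4 we establish the optimality properties of the limit. Section 5 contains final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. The columns of $\nabla h(x)$ are the gradients of the components of $h$. For a symmetric matrix $Z$, the symbols $Z\succeq0$ and $Z\succ0$ mean positive semidefinite and positive definite.

## 2 Conceptual Algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

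where $x\in\mathbb R^n$, and $h$ and $g$ have $m$ and $p$ components. The constraints given by $h$ and $g$ are relaxable, and $x\in\Omega$ is not. The infeasibility measure is

$$\Gamma(x)=\tfrac12\left(\|h(x)\|^2+\|g(x)_+\|^2\right).$$

We call $x^*$ a *solution* if it minimizes $f$ over the set of minimizers of $\Gamma$ on $\Omega$. We call it a *local solution* if this holds with $\Omega$ replaced by $\Omega\cap V$, for some open set $V$ containing $x^*$. At feasible points these are the usual notions.

**Assumption 2.1** *The set $\Omega=\{x\mid S(x)\succeq0\}$ is bounded, where $S(x)=S_0+\sum_{j=1}^n x_jS_j$ and the $S_j$ are symmetric matrices of order $\ell$. The set $\Omega^\circ=\{x\mid S(x)\succ0\}$ is nonempty. The functions $f$, $h$, and $g$ are real analytic on an open set containing $\Omega$.*

A box corresponds to a diagonal $S$. Assumption 2.1 is in force in all the lemmas and theorems below.

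We smooth the positive part with the function used in complementarity problems [18],

$$\pi(u,t)=\tfrac12\left(u+\sqrt{u^2+4t^4}\right),\qquad t>0.$$

It is positive, convex, and increasing in $u$, and

$$0\le\pi(u,t)-u_+\le t^2,\qquad 0<\partial_u\pi<1,\qquad |\partial_t\pi|\le2t,\qquad \pi(u,t)\le t^4/|u|\ \text{ if } u<0. \tag{2}$$

Define

$$\Gamma_t(x)=\tfrac12\|h(x)\|^2+\tfrac12\sum_{i=1}^p\pi(g_i(x),t)^2,\qquad B(x)=-\log\det S(x).$$

Given $c\in\mathbb R^n$, the penalty function is

$$F(x,t)=\Gamma_t(x)+tf(x)+t^2\left(B(x)+c^Tx\right),\qquad x\in\Omega^\circ,\quad 0<t<1. \tag{3}$$

The usual penalty parameter is $\rho=1/t$. The vector $c$ serves to make the stationary points of $F(\cdot,t)$ nondegenerate. Its weight vanishes faster than that of $f$, so it does not change the problem being solved.

We denote $G=\nabla_xF$ and $H=\nabla^2_{xx}F$, and we write the Newton step as

$$T_t(x)=x-H(x,t)^{-1}G(x,t).$$

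The step is said to *fail* if $x\notin\Omega^\circ$, if $H(x,t)$ is singular, or if $T_t(x)\notin\Omega^\circ$.

**Algorithm 2.1.**

Let $(q_N,c_N)$, $N=2,3,\dots$, be a sequence with $q_N$ an integer, $1\le q_N<N$, and $c_N\in\mathbb Q^n$. Assume that every pair formed by a positive integer and a rational vector occurs infinitely many times. Initialize $N\leftarrow2$.

**Step 1.** Set $q=q_N$, $c=c_N$, $r=1+1/(25N)$, and $d=2^{-25N}$. Let $J$ be the least integer such that $r^J\ge N$. For every integer $k$, define

$$w_k=d^{\,r^{|k|}},\qquad s_k=\begin{cases}2d-w_k&\text{if } k<0,\\ w_k&\text{if } k\ge0,\end{cases}\qquad t_k=s_k^{\,q}. \tag{4}$$

**Step 2.** Find $\bar x\in\Omega^\circ$ such that $\|G(\bar x,t_{-J})\|\le d^N$.

**Step 3.** For each $k=-J-N+1,\dots,-J$, compute $x^k$ by applying $T_{t_k}$ to $\bar x$, $N$ times in succession. If a Newton step fails, go to Step 6. Otherwise, set $k\leftarrow-J+1$.

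**Step 4.** Let $P_k$ be the vector polynomial of degree less than $N$ such that $P_k(s_i)=x^i$ for $i=k-N,\dots,k-1$. Compute

$$y^k=P_k(s_k)\quad\text{and}\quad x^k=T_{t_k}(y^k).$$

If the Newton step fails, go to Step 6.

**Step 5.** If

$$\|G(x^k,t_k)\|\le w_k^N\quad\text{and}\quad\|x^k-x^{k-1}\|\le\sqrt{s_{k-1}}, \tag{6}$$

set $k\leftarrow k+1$ and go to Step 4.

**Step 6.** Set $N\leftarrow N+1$ and go to Step 1.

We call the work done with a fixed $N$ a *cycle*. The level sets of $F(\cdot,t)$ are compact subsets of $\Omega^\circ$. Hence Step 2 can be completed in finitely many operations, for example by the gradient method with backtracking. No global optimization is involved.

The sequence $\{s_k\}$ is strictly decreasing. For negative $k$, its gaps start extremely small and grow gradually. This forces all the interpolation points to lie near the same trajectory, even when many trajectories are close together. For $k\ge0$ we have $t_{k+1}=t_k^{\,r}$.

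Since $d^{r-1}=1/2$, we have

$$w_k\le s_k\le2d,\qquad s_k-s_{k+1}=|w_k-w_{k+1}|,\qquad \min\{w_k,w_{k+1}\}\le\tfrac12\max\{w_k,w_{k+1}\} \tag{7}$$

for every integer $k$.

## 3 Superlinear convergence

We call a set or function *definable* if it is globally subanalytic. Semialgebraic functions are definable, and so are the restrictions of $f$, $h$, and $g$ to $\Omega$. Anything obtained from definable objects by a first-order formula is definable; this includes derivatives, infima, and suprema. Since $\nabla B$ is rational, $G$ and $H$ are definable as functions of $(x,t,c)$.

We will use the following facts [13, 14].

**(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^n$ of measure zero is nowhere dense.

**(D2)** A definable function $\varphi$ on $(0,a)$ either vanishes near $0$ or has the form $t^eu(t^{1/q})$ near $0$. Here $e$ is rational, $q$ is a positive integer, and $u$ is analytic at $0$ with $u(0)\ne0$. In particular, a positive definable function lies between two powers of $t$ near $0$, and a bounded one is an analytic function of some root of $t$.

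**(D3)** If $\{Z_t\}$ is a definable family of finite sets then, for small $t>0$, the elements of $Z_t$ are given by finitely many definable functions of $t$. Every point in the closure of a definable set is the limit of a definable curve in that set.

We say that $c$ is *regular* if, for all sufficiently small $t>0$, the matrix $H(x,t)$ is nonsingular at every zero of $G(\cdot,t)$. The use of Sard's theorem in the next lemma is as in probability-one homotopy methods [11].

**Lemma 3.1** *The vectors that are not regular form a nowhere dense set of measure zero. In particular, there is a regular vector in $\mathbb Q^n$.*

*Proof.* Write $G=G_0+t^2c$, where $G_0$ corresponds to $c=0$. Let $E$ be the definable set of pairs $(c,t)$ for which $H$ is singular at some zero of $G(\cdot,t)$. For fixed $t$, we have $(c,t)\in E$ exactly when $c$ is a critical value of $-G_0(\cdot,t)/t^2$.

By the theorems of Sard and Fubini, $E$ has measure zero. Hence, for almost every $c$, the set $\{t\mid(c,t)\in E\}$ has measure zero and, by (D1), is finite. Every such $c$ is regular. The set of vectors that are not regular is definable, so it is nowhere dense by (D1). $\square$

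The next lemma describes the penalty trajectories. They may be badly conditioned, but only by a fixed power of the parameter.

**Lemma 3.2** *Let $c$ be regular. There exist positive integers $q,\beta,b$, numbers $\bar s\in(0,1)$ and $M\ge1$, and analytic maps $X_1,\dots,X_\nu:[-\bar s,\bar s]\to\mathbb R^n$ such that the following properties hold for all $s\in(0,\bar s]$ and $t=s^q$.*

*(a) The zeros of $G(\cdot,t)$ are $X_1(s),\dots,X_\nu(s)$. Moreover, $\|X_j^{(l)}(s)\|\le l!\,M^l$ for all $j$ and all $l\ge1$.*

*(b) If $z$ is one of these zeros and $\|x-z\|\le s^\beta$, the Newton step at $x$ does not fail, and*

$$\|G(x,t)\|\le s^{-\beta}\|x-z\|,\qquad\|T_t(x)-z\|\le s^{-\beta}\|x-z\|^2.$$

*(c) If $x\in\Omega^\circ$ and $\|G(x,t)\|\le s^b$, then $\|x-X_j(s)\|\le s^{3\beta}$ for some $j$.*

*Proof.* Fix $x^\circ\in\Omega^\circ$. We have

$$\nabla B(x)^T(x-x^\circ)=\operatorname{tr}\left(S(x)^{-1}S(x^\circ)\right)-\ell,$$

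which tends to infinity as $x$ approaches the boundary of $\Omega$. The other terms of $G(\cdot,t)$ are bounded. Therefore, for each $t$,

$$\|G(x,t)\|\to\infty\quad\text{as } x\to\partial\Omega. \tag{8}$$

The zero set $Z_t$ of $G(\cdot,t)$ is thus compact. It is nonempty because $F(\cdot,t)$ has a minimizer. For small $t$ its points are isolated, by regularity of $c$, so it is finite.

By (D3) and (D2), the elements of $Z_t$ are given by finitely many maps $X_j(t^{1/q})$, where each $X_j$ is analytic at $0$ and $q$ is a common denominator. Cauchy's estimates give $\bar s$ and $M$. This proves (a).

Now fix a small $s$. By the local convergence theorem for Newton's method and the finiteness of $Z_t$, there exists $Q\ge1$ such that (b) holds with $s^{-\beta}$ replaced by $Q$ and $s^\beta$ replaced by $1/Q$. If this is true for $Q$, it is true for every larger number. The infimum of the admissible values of $Q$ is a definable function of $s$. By (D2), it is less than $s^{-\beta}$ for some positive integer $\beta$ and all small $s$. This proves (b).

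Finally, consider the definable function

$$\varphi(s)=\min\left\{1,\ \inf\{\|G(x,s^q)\|\mid x\in\Omega^\circ,\ \operatorname{dist}(x,Z_{s^q})\ge s^{3\beta}\}\right\}.$$

It is positive by (8) and compactness. By (D2), $\varphi(s)>s^b$ for some positive integer $b$ and all small $s$. Reducing $\bar s$ if necessary, we obtain (c). $\square$

We now prove that a cycle with the right parameters never ends.

**Lemma 3.3** *Let $c$ be regular and let $q$ be given by Lemma 3.2. There exists $N_0$ such that, if $N\ge N_0$ and $(q_N,c_N)=(q,c)$, then Step 6 is not reached in cycle $N$, whatever point is chosen at Step 2.*

*Proof.* Recall that $d=2^{-25N}$. Choose $N_0$ so that, for all $N\ge N_0$,

$$N\ge\max\{4\beta,b\},\qquad 2d\le\min\{\bar s,(M+2)^{-2}\},\qquad 2^{N/4}\ge\max\{2,NM\},\qquad 2^{N-1}\ge2N(N+\beta). \tag{9}$$

Since $s_{-J}\ge d$, Step 2 gives $\|G(\bar x,t_{-J})\|\le s_{-J}^b$. By Lemma 3.2(c), one of the maps $X_j$, which we call $X$, satisfies $\|\bar x-X(s_{-J})\|\le s_{-J}^{3\beta}$. We will prove by induction that every iterate of the cycle is well defined and satisfies

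$$\|x^k-X(s_k)\|\le w_k^{N+\beta}. \tag{10}$$

Consider first an index $k$ of Step 3. Then $s_k\ge s_{-J}\ge d$ and $s_k-s_{-J}\le w_{-J}\le d^N$. By Lemma 3.2(a) and (9),

$$\|\bar x-X(s_k)\|\le s_k^{3\beta}+Md^N\le2s_k^{3\beta}\le s_k^{2\beta}.$$

By Lemma 3.2(b), the Newton steps do not fail, and the error after $l$ of them is at most $s_k^{\beta(1+2^l)}$. Therefore,

$$\|x^k-X(s_k)\|\le(2d)^{2^N}\le d^{\,2^{N-1}}.$$

On the other hand, $r^{|k|}\le r^{J-1}r^N\le2N$, so $w_k\ge d^{2N}$. The last inequality in (9) now gives (10).

Next, let $k>-J$ and assume that (10) holds for the $N$ preceding indices. Write $w=w_k$. Since $r^N\le e^{1/25}$, we have

$$w^{1.05}\le w_i\le w^{0.96}\quad\text{for } i=k-N,\dots,k. \tag{11}$$

By (7), any two distinct indices $i,i'$ in this range satisfy

$$\tfrac12w^{1.05}\le|s_i-s_{i'}|\le Nw^{0.96}.$$

Since $w^{-0.01}\ge d^{-0.01}=2^{N/4}$, it follows from (9) that

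$$w^{1.06}\le|s_i-s_{i'}|\le w^{0.95}/M. \tag{12}$$

Let $\widehat P$ be the polynomial of degree less than $N$ that interpolates the exact values $X(s_i)$, $i=k-N,\dots,k-1$. The interpolation error formula, Lemma 3.2(a), and (12) give

$$\|\widehat P(s_k)-X(s_k)\|\le M^N\prod_{i=k-N}^{k-1}|s_k-s_i|\le w^{0.95N}.$$

Let $L_i$ be the Lagrange basis polynomials for these nodes. By (12),

$$|L_i(s_k)|=\prod_{i'\ne i}\frac{|s_k-s_{i'}|}{|s_i-s_{i'}|}\le w^{-0.11N}.$$

By the induction hypothesis and (11), $\|x^i-X(s_i)\|\le w^{0.96N}$. Hence $\|P_k(s_k)-\widehat P(s_k)\|\le Nw^{0.85N}$, and

$$\|y^k-X(s_k)\|\le(N+1)w^{0.85N}\le w^{0.8N}. \tag{13}$$

Since $w\le s_k$ and $N\ge4\beta$, Lemma 3.2(b) applies at $y^k$. The Newton step does not fail, and

$$\|x^k-X(s_k)\|\le s_k^{-\beta}w^{1.6N}\le w^{1.6N-\beta}\le w^{N+\beta}.$$

This is (10). Thus, the Newton step recovers the accuracy lost in the extrapolation.

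It remains to verify (6). By Lemma 3.2(b) and (10),

$$\|G(x^k,t_k)\|\le s_k^{-\beta}w^{N+\beta}\le w^N.$$

By (7), (9), and (10),

$$\|x^k-x^{k-1}\|\le M(s_{k-1}-s_k)+w_k+w_{k-1}\le(M+2)s_{k-1}\le\sqrt{s_{k-1}}.$$

So the cycle continues, and the induction is complete. $\square$

**Theorem 3.1** *Under Assumption 2.1, Algorithm 2.1 executes Step 6 only finitely many times. The iterates of the last cycle converge to a point $x^*\in\Omega$. With the values $r>1$ and $d<1$ of that cycle,*

$$\|x^k-x^*\|\le4\,d^{\,r^k/2}\quad\text{for all } k\ge0. \tag{14}$$

*Consequently, as $\varepsilon\to0$, the iterates are within $\varepsilon$ of $x^*$ after $O(\log\log(1/\varepsilon))$ linear system solves and evaluations of $f$, $h$, $g$ and their first two derivatives.*

*Proof.* By Lemma 3.1, there is a regular $c\in\mathbb Q^n$. Let $q$ and $N_0$ be given by Lemmas 3.2 and 3.3. The pair $(q,c)$ equals $(q_N,c_N)$ for some $N\ge N_0$, and that cycle does not end if it is reached. Therefore, there is a last cycle.

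The last cycle may be an earlier one, with other parameters. In any case, (6) holds at all of its iterations. By (7), $s_{i+1}\le s_i/2$ for $i\ge0$. Thus, for $k\ge0$,

$$\sum_{i\ge k}\|x^{i+1}-x^i\|\le\sum_{i\ge k}\sqrt{s_i}\le4\sqrt{s_k}.$$

This proves convergence and (14).

The work done before iteration $k=0$ of the last cycle is finite and does not depend on $\varepsilon$. Each later iteration solves one $n\times n$ linear system and evaluates the data at two points. The last assertion follows from (14). $\square$

**Remark.** The proof only needs one suitable pair $(q,c)$ to occur infinitely often. By Lemma 3.1, one may keep $c$ fixed after drawing it from a distribution with a density, and the theorem then holds with probability one. If $f$ and the $g_i$ are convex and $h$ is affine, then $H\succeq t^2\nabla^2B\succ0$, and one may keep $c=0$.

### Counter-Example

We will show that analyticity cannot be replaced by infinite differentiability, even for convex problems. The construction is a resisting oracle in the sense of [23].

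Consider any deterministic algorithm that generates trial points $x^1,x^2,\dots\in\mathbb R^2$. Each point may depend on the values and all the derivatives of the data at the preceding points. Let $\{\varepsilon_k\}$ be any positive sequence that tends to zero. We will construct a convex $C^\infty$ function $\gamma\ge0$ such that the problem

$$\text{Minimize } x_1\quad\text{subject to}\quad1+\gamma(x)\le0,\quad x\in[-2,2]^2 \tag{15}$$

has a unique solution $x^*$ and $\limsup_k\|x^k-x^*\|/\varepsilon_k=\infty$.

Fix a $C^\infty$ function $\phi$ that vanishes on $(-\infty,0]$ and has $\phi''>0$ on $(0,\infty)$. For an ellipse $C=\{x\mid Q(x)\le1\}$, with $Q$ a strictly convex quadratic, define $\theta_C=\phi(Q-1)$. This function is $C^\infty$ and convex, vanishes on $C$, and is positive with positive definite Hessian outside $C$.

We will construct nested ellipses $C_k$, together with functions $\gamma_k$ that have these same properties with respect to $C_k$. The ellipse $C_k$ will exclude $x^1,\dots,x^k$, and its interior will contain a horizontal segment $I_k\times\{a_k\}$. Start with the unit disc $C_0$, $\gamma_0=\theta_{C_0}$, $I_0=[-1/2,1/2]$, and $a_0=0$. Choose $k_1<k_2<\dots$ such that $\varepsilon_{k_j}\le8^{-j}$.

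Let $x^k$ be the $k$-th trial point when the algorithm is applied with $\gamma_{k-1}$. If $k=k_j$, let $I_k$ be the first or the last quarter of $I_{k-1}$, whichever is farther from $x^k_1$. Its distance from $x_1^k$ is at least $4^{-j}$. For other values of $k$, let $I_k=I_{k-1}$.

Choose $a_k\ne x_2^k$ so that $I_k\times\{a_k\}$ lies in the interior of $C_{k-1}$. Take a thin ellipse $C_k\subseteq C_{k-1}$ that contains this segment in its interior, lies within distance $1/k$ of it, and excludes $x^k$. Let $\chi\ge0$ be $C^\infty$ with compact support, equal to $1$ on an open set $V\supset C_{k-1}$, and equal to $0$ near $x^1,\dots,x^{k-1}$. Define

$$\gamma_k=\gamma_{k-1}+\delta\chi\theta_{C_k},\qquad\delta>0.$$

On $V$, the required properties hold for every $\delta$. On the compact set $\operatorname{supp}\chi\setminus V$, the Hessian of $\gamma_{k-1}$ is uniformly positive definite, so they hold for small $\delta$. We also take $\delta$ so small that the added term and its derivatives up to order $k$ are bounded by $2^{-k}$.

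The limit $\gamma$ is convex and $C^\infty$, and it has the same value and derivatives as $\gamma_k$ at $x^1,\dots,x^k$. Hence the algorithm applied to (15) generates the sequence $\{x^k\}$. The only zero of $\gamma$ is the point $x^*$ common to all the $C_k$, and $x_1^*$ belongs to all the $I_k$. Therefore,

$$\|x^{k_j}-x^*\|\ge4^{-j}\ge2^j\varepsilon_{k_j},$$

as claimed.

## 4 Optimality properties of the limit

In this section, $x^k$, $t_k$, $q$, and $c$ refer to the last cycle, and $x^*$ is the limit given by Theorem 3.1. Since $q<N$, the first test in (6) implies that

$$\|G(x^k,t_k)\|=o(t_k). \tag{16}$$

We first show that the speed of convergence is obtained together with optimality conditions of the kind proved in [6]. For a symmetric matrix $Z$, we denote $S^*(Z)=(\operatorname{tr}(S_1Z),\dots,\operatorname{tr}(S_nZ))^T$.

**Theorem 4.1** *The point $x^*$ is stationary for the infeasibility, that is, $\nabla\Gamma(x^*)^T(z-x^*)\ge0$ for all $z\in\Omega$. Moreover, there exist $\lambda^k\in\mathbb R^m$, $\mu^k\in\mathbb R^p_+$, and $Z^k\succeq0$ such that*

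$$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k-S^*(Z^k)\to0, \tag{17}$$

$$Z^kS(x^k)\to0,\qquad\text{and}\qquad\mu_i^k\to0\ \text{ whenever } g_i(x^*)<0. \tag{18}$$

*Proof.* Define

$$\lambda^k=\frac{h(x^k)}{t_k},\qquad\mu_i^k=\frac{\pi(g_i(x^k),t_k)\,\partial_u\pi(g_i(x^k),t_k)}{t_k},\qquad Z^k=t_kS(x^k)^{-1}.$$

The left-hand side of (17) equals $G(x^k,t_k)/t_k-t_kc$, which tends to zero by (16). We have $Z^kS(x^k)=t_kI$, and the last inequality in (2) gives the rest of (18).

For every $z\in\Omega$,

$$S^*(Z^k)^T(z-x^k)=\operatorname{tr}(Z^kS(z))-\ell t_k\ge-\ell t_k.$$

Since $\Omega$ is bounded, (17) gives a sequence $\eta_k\to0$ such that

$$\left(\nabla\Gamma_{t_k}(x^k)+t_k\nabla f(x^k)\right)^T(z-x^k)\ge-t_k\eta_k\quad\text{for all } z\in\Omega. \tag{19}$$

Now $t_k\mu_i^k\to g_i(x^*)_+$. Indeed, $\pi\to g_i(x^*)_+$ and $0<\partial_u\pi<1$, with $\partial_u\pi\to1$ if $g_i(x^*)>0$. Thus $\nabla\Gamma_{t_k}(x^k)\to\nabla\Gamma(x^*)$. Taking limits in (19) completes the proof. $\square$

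When $\Omega$ is a box, (17) and (18) imply the Approximate KKT conditions [1] for the auxiliary problem of [6],

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=h(x^*),\quad g(x)\le g(x^*)_+,\quad x\in\Omega.$$

If $x^*$ is feasible, this is problem (1). If the Constant Positive Generator condition holds for the auxiliary problem at $x^*$, its KKT conditions follow from [2].

For convex problems, the limit has the global property that was sought in [6].

**Theorem 4.2** *Assume, in addition, that $f$ and the $g_i$ are convex on $\Omega$ and that $h$ is affine. Then $x^*$ minimizes $f$ subject to minimal infeasibility.*

*Proof.* The function $\Gamma$ is convex, so $x^*$ minimizes it on $\Omega$ by Theorem 4.1. The function $\Gamma_t+tf$ is also convex. By (2), $|\Gamma_t-\Gamma|\le Ct^2$ on $\Omega$ for some constant $C$. Therefore, (19) gives

$$\Gamma(x^k)+t_kf(x^k)\le\Gamma(z)+t_kf(z)+t_k\eta_k+2Ct_k^2\quad\text{for all } z\in\Omega.$$

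If $z$ minimizes $\Gamma$, then $\Gamma(z)\le\Gamma(x^k)$, and so $f(x^k)\le f(z)+\eta_k+2Ct_k$. Taking limits, we obtain $f(x^*)\le f(z)$. $\square$

In particular, consider a linear semidefinite program in a matrix variable $X$. Take $\Omega=\{X\succeq0\mid\operatorname{tr}X\le R\}$, with $R>0$, and treat the affine constraints as relaxable. If the program has an optimal solution in $\Omega$, Algorithm 2.1 converges R-superlinearly to an optimal solution. Neither Slater's condition nor strict complementarity is required.

Without convexity, a local method cannot be expected to find a solution from every starting point. We finish by showing that limits sufficiently close to a local solution are themselves local solutions. The proof is a quantitative Sard argument in the style of [26], and uses one more fact [19].

**(D4)** For a definable family of subsets of a fixed bounded set, there is an integer $\Lambda$ with the following property. Each member has at most $\Lambda$ connected components, and any two points of a component are joined within it by a path of length at most $\Lambda$.

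**Theorem 4.3** *There is a finite set, depending only on problem (1), that contains the pair $(\Gamma(x^*),f(x^*))$ for every possible limit $x^*$ of Algorithm 2.1. Consequently, every local solution $\widehat x$, isolated or not, has a neighborhood $U$ such that any limit $x^*\in U$ is a local solution with the same infeasibility and objective value as $\widehat x$.*

*Proof.* Let $F_0$ and $G_0$ correspond to $c=0$, and let $\Lambda$ be given by (D4) for the family

$$E(t,\eta)=\{x\in\Omega^\circ\mid\|G_0(x,t)\|\le\eta t\}.$$

Let $x^*$ be a possible limit. By (16), $(x^*,0,0)$ is in the closure of the definable set $\{(x,t,\eta)\mid x\in E(t,\eta)\}$. By (D3), it is the limit of a definable curve in this set. By (D2), the curve can be parametrized by $t$. Thus, there is a definable curve $x(t)\to x^*$ with $\|G_0(x(t),t)\|=o(t)$.

Again by (D2), $\|x'(t)\|=o(1/t)$ and $|B(x(t))|=O(|\log t|)$. Using (2), we obtain

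$$\frac{d}{dt}F_0(x(t),t)=G_0(x(t),t)^Tx'(t)+f(x(t))+O(t|\log t|)\to f(x^*).$$

Since $F_0(x(t),t)\to\Gamma(x^*)$, it follows that

$$F_0(x(t),t)=\Gamma(x^*)+tf(x^*)+o(t). \tag{20}$$

Suppose that $\Lambda+1$ possible limits have distinct pairs $(\Gamma,f)$. By (20), there is $\delta>0$ such that, for small $t$, the values of $F_0$ on the corresponding curves differ pairwise by at least $\delta t$. Fix $\eta\in(0,\delta/\Lambda)$. For small $t$, all these curves lie in $E(t,\eta)$, so two of them lie in the same component. By (D4), their values differ by at most $\Lambda\eta t<\delta t$. This contradiction proves the first assertion.

Now let $\widehat x$ be a local solution with associated open set $V$. By continuity, $\widehat x$ has a neighborhood $U\subseteq V$ on which $(\Gamma,f)$ takes no value in the finite set other than, possibly, $(\Gamma(\widehat x),f(\widehat x))$. A limit $x^*\in U$ must have this pair of values. Hence it also solves the problem restricted to $\Omega\cap V$. $\square$

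## 5 Final Remarks

Infeasibility and degeneracy can destroy the Lagrange multipliers and the nonsingularity on which fast methods usually rely. For analytic problems, they do not destroy the structure of the penalty trajectories. After a small linear perturbation, these trajectories are analytic in a root of the parameter, and their conditioning deteriorates only polynomially. This is enough for superlinear convergence with one Newton step per iteration. The counter-example shows that smoothness and convexity alone guarantee no rate.

The result is asymptotic and assumes exact arithmetic. We give no bound on the index of the last cycle or on the work that precedes it. The algorithm also does not certify that its current cycle is the last one. Its numerical constants were chosen to simplify the proof, and its tolerances are far beyond double precision. We have not performed numerical experiments and make no claim of practical efficiency.

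Two questions remain open. The first is whether estimating $q$ and the interpolation degree from the iterates leads to a practical method with the same guarantee. The second is whether the order of convergence per evaluation must approach one as the problem becomes more degenerate.
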